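# Private Gradient Descent Can Climb: Noise Ratchets and a Sixth-Power Law in the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for differentially private (DP) non-convex optimization say that the returned model has a small gradient. We ask whether its loss can be substantially higher than the loss at initialization, and show that it can. For every step size $\eta\le 1/L$ there is a Lipschitz, $L$-smooth loss on $\mathbb R^p$ on which DP gradient descent with noise $\mathcal N(0,\sigma^2\mathbf I)$ leaves a global minimizer and climbs forever, gaining $\Omega((\eta L)^6p\sigma^2/L)$ per iteration. Under the tuning of Zhou, Chen, Hong, Wu and Banerjee, the total increase is a constant, however large the sample. DP RMSprop and DP Adam climb too. We prove that the sixth power is optimal, up to logarithms, for all smooth losses in one dimension and all separable smooth losses in any dimension. For general losses the rate is tight when $\eta L$ is constant, and for small steps the exponent lies between three and six.

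## 1 Introduction

In private stochastic optimization we receive i.i.d. samples $\mathbf z_1,\dots,\mathbf z_n\sim\mathcal P$ and must release a model $\mathbf w\in\mathbb R^p$ under differential privacy [1]. The model is judged by the population loss $f$ and trained on the empirical loss $\hat f$:
$$
f(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal P}[\ell(\mathbf w,\mathbf z)],\qquad \hat f(\mathbf w)=\frac1n\sum_{j=1}^n\ell(\mathbf w,\mathbf z_j).
$$
For non-convex $\ell$, Zhou, Chen, Hong, Wu and Banerjee [2] analyze DP GD, DP RMSprop and DP Adam. These methods add $\mathcal N(0,\sigma^2\mathbf I)$ noise to each full gradient, and a random iterate has empirical gradient norm $\tilde O(p^{1/4}/\sqrt{n\epsilon})$.

Without noise, gradient descent has a second guarantee: the loss never increases. Does private training keep this property, at least approximately? For an $L$-smooth loss, write $\alpha=\eta L\le 1$. The descent inequality behind the analysis of DP GD gives
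$$
\mathbb E\hat f(\mathbf w_T)-\hat f(\mathbf w_0)\le \frac{\alpha^2}{2}\cdot\frac{p\sigma^2T}{L}-\frac\eta2\sum_{t<T}\mathbb E\|\nabla\hat f(\mathbf w_t)\|^2. \tag{1}
$$
With the parameters of [2], the first term on the right is a constant that does not shrink with $n$.

One might expect this term to be an artifact. On a convex quadratic, the expected increase never exceeds $p\eta\sigma^2/2$. More generally, DP GD discretizes a reversible diffusion, and thermal noise at a single temperature cannot drive steady uphill motion.

We show that the term is real. Because it alternates between a gradient step and a noise step, the algorithm acts as a ratchet. Our results are as follows.

- **Linear growth.** DP GD can gain $\Omega(\alpha^6p\sigma^2/L)$ per iteration indefinitely, starting from a global minimizer (Theorem 1). So the first term of (1) is tight at the step sizes of [2], in every dimension.
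- **Adaptive methods.** Linear growth also occurs for DP RMSprop and DP Adam, for every momentum parameter (Theorem 2).
- **The last iterate.** The accumulated loss can be released at a prescribed time. At every sufficiently long horizon, the last iterate can have the largest gradient norm the assumptions allow (Theorem 3).
- **The exponent is six.** No separable smooth loss allows long-run growth faster than $\tilde O(\alpha^6p\sigma^2/L)$ per iteration (Theorem 4). This improves (1) by four powers of $\alpha$ and assumes only a Lipschitz gradient. Without separability we prove the weaker exponent three (Theorem 5).

Sections 2 and 3 cover earlier work and the setting. Section 4 gives the lower bounds, Section 5 gives the upper bounds, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related work

**Private Non-Convex Optimization:** Wang, Ye and Xu [3] bound the empirical gradient of DP GD, and [2] extends this to adaptive methods. Arora et al. [4] and Lowy, Ullman and Wright [5] obtain faster stationarity rates with other algorithms. Arora et al. also point out a missing term in the population bound of [2]; we do not use that bound. We know of no earlier result showing sustained growth of the loss for these methods.

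**Noise That Raises the Loss:** Drori and Shamir [6, Theorem 2] make SGD accumulate a noise term like the one in (1). Their noise takes two values and points along a fresh coordinate at every step, so the dimension is $T$. Ziyin et al. [7] use state-dependent noise to drive SGD to local maxima. Our noise is Gaussian, isotropic and independent of the state, and one dimension suffices for unbounded growth.

**Langevin Algorithms:** DP GD is the unadjusted Langevin algorithm. The classical examples in which it is transient rely on steps that overshoot [8], which cannot happen when $\eta L\le1$. Its irreversibility is quantified in [9]. Corrected invariant densities are standard in backward error analysis [10], where they are built from higher derivatives of the loss. Our Lemma 3 builds one from a Lipschitz gradient alone. Theorem 5 is a short application of the interpolation method of Vempala and Wibisono [11]; see also [12].

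**Brownian Ratchets:** It is well known in physics that periodic driving produces directed motion in an asymmetric periodic potential [13]. For a rapidly oscillating temperature and a smooth potential $V$, the asymptotic expansion of the current is governed by $\int V'(V'')^2$ [13, 14]. The mechanism we use comes from this literature, and the same integral appears in Lemma 1. Our contributions are rigorous finite-time bounds for the optimization algorithms themselves, and an upper bound that holds uniformly over non-periodic potentials with no higher smoothness.

## 3 Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\mathbf w^i$ is the $i$-th coordinate of $\mathbf w$. Squares, roots, minima and quotients of vectors are taken coordinatewise. The constants $c,C>0$ may change between occurrences and are absolute unless stated otherwise. A function is *separable* if it has the form $\sum_i f_i(\mathbf w^i)$.

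**Definition 1** (Differential privacy [1]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal M(S)\in\mathcal Y\}\le e^\epsilon\,\mathbb P\{\mathcal M(S')\in\mathcal Y\}+\delta$ for every event $\mathcal Y$, whenever $S$ and $S'$ differ in one record.

We use the assumptions of [2].

**Assumption 1.** $\|\nabla\ell(\mathbf w,\mathbf z)\|\le G$ for all $\mathbf w$ and $\mathbf z$.

**Assumption 2.** The loss is bounded below, and $\nabla\ell(\cdot,\mathbf z)$ is $L$-Lipschitz for all $\mathbf z$.

A loss satisfying both is called *admissible*. The losses in our lower bounds do not depend on $\mathbf z$, so $f=\hat f$ and the bounds apply to both risks.

## 4 Loss Growth under Private Adaptive Gradient Descent

The three algorithms of [2] start at $\mathbf w_0=0$ and observe $\tilde{\mathbf g}_t=\nabla\hat f(\mathbf w_t)+\mathbf b_t$, where the $\mathbf b_t\sim\mathcal N(0,\sigma^2\mathbf I)$ are independent. For $0\le\beta_1,\beta_2<1$ and $\lambda,\nu>0$, put
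$$
\mathbf m_t=(1-\beta_1)\sum_{j=0}^t\beta_1^{t-j}\tilde{\mathbf g}_j,\qquad 
\mathbf v_t=\min\Big((1-\beta_2)\sum_{j=0}^t\beta_2^{t-j}\tilde{\mathbf g}_j^2,\ \lambda\Big).
$$

| | DP GD | DP RMSprop ($\beta_1=0$) | DP Adam |
|---|---|---|---|
| $\mathbf w_t-\mathbf w_{t+1}$ | $\eta\tilde{\mathbf g}_t$ | $\eta\tilde{\mathbf g}_t/(\sqrt{\mathbf v_t}+\nu)$ | $\eta\mathbf m_t/(\sqrt{\mathbf v_t}+\nu)$ |
| normalized step $\alpha$ | $\eta L$ | $\eta L/\nu$ | $\eta L/\nu$ |

By [2, Theorem 1], there are constants $c_1,c_2$ such that $T$ iterations are $(\epsilon,\delta)$-DP when $\epsilon\le c_1T$ and
$$
\sigma^2=c_2\,\frac{G^2T\ln(1/\delta)}{n^2\epsilon^2}. \tag{2}
$$
We state our theorems for general $\sigma$ and then substitute (2). The random iterate is $\mathbf w_R$, with $R$ uniform on $\{0,\dots,T-1\}$.

### 4.1 Growth of the loss under DP GD

**Theorem 1** (DP GD). *Let $0<\alpha\le1$ and $0<p\alpha\sigma^2\le G^2$. There is a separable admissible loss, globally minimized at $\mathbf w_0$, such that for every $t\ge C\alpha^{-5}$,*
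$$
f(\mathbf w_t)-f(\mathbf w_0)\ \ge\ c\,\alpha^6\,\frac{p\sigma^2t}{L}
$$
*with probability at least $1-\exp(-cp\alpha^5t)$. In particular, $f(\mathbf w_t)\to\infty$ almost surely.*

The condition $p\alpha\sigma^2\le G^2$ excludes only parameters for which the gradient bound obtained from (1) is already vacuous.

Each coordinate of the loss is a slightly tilted periodic function, reflected at the origin. It grows linearly at infinity, so its Gibbs measure is finite and the Langevin diffusion is positive recurrent. The discretization is nevertheless transient.

The tuning of [2] is $\alpha=1/4$ and
$$
T=T_*:=\frac{n\epsilon\sqrt L}{G\sqrt{p\ln(1/\delta)}},
$$
which gives $p\sigma^2T/L=c_2$. Once $T_*$ is large, the expected loss of both $\mathbf w_T$ and $\mathbf w_R$ therefore exceeds the initial loss by a constant independent of $n$, $p$, $\epsilon$ and $\delta$.

### 4.2 Growth of the loss under DP RMSprop and DP Adam

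**Theorem 2** (DP RMSprop and DP Adam). *Fix $\beta_1\in[0,1)$ and $\alpha>0$. There are $c,C>0$, depending only on these two numbers, with the following property. If $0<\sigma\le c\nu$ and $p\sigma^2\le G^2$, then some separable admissible loss with $f(\mathbf w_0)-\inf f\le Cp\sigma^2/L$ satisfies*
$$
\mathbb Ef(\mathbf w_t)-f(\mathbf w_0)\ \ge\ (ct-C)\,\frac{p\sigma^2}{L}
$$
*for all $t$, $\beta_2$ and $\lambda$.*

For these methods, [2] keeps $\eta,\nu,\beta_1$ fixed and takes $T=n\epsilon/(G\sqrt{p\ln(1/\delta)})$, so that $p\sigma^2=c_2/T$. The hypotheses then hold for all large $T$. The initial excess loss is $O(1/T)$, and training raises it to $\Omega(1)$ in expectation.

### 4.3 The gradient at the last iterate

**Theorem 3** (Last iterate). *Fix $p\ge1$, $0<\alpha\le1$ and $\sigma>0$ with $\alpha\sigma^2\le G^2$. There are admissible losses $f_T$, each globally minimized at $\mathbf w_0$, on which DP GD satisfies*
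$$
\lim_{T\to\infty}\mathbb P\{\|\nabla f_T(\mathbf w_T)\|=G\}=1.
$$

The last-iterate counterexample of [6, Theorem 1] raises the dimension until one coordinate is almost free of noise. In Theorem 3, the dimension and the noise in every coordinate stay fixed. The noise lifts the iterate to the top of a slope, and the iterate is still descending it at time $T$.

## 5 Upper Bounds on the Empirical Risk

We now limit how fast DP GD can climb. The bounds hold for every fixed dataset and do not use Assumption 1.

**Theorem 4** (Separable losses). *Let $\hat f$ be separable and $L$-smooth, let $0<\alpha\le1$, and put $\Lambda=\ln(e/\alpha)$. For every $t$, DP GD satisfies*
$$
\mathbb E\hat f(\mathbf w_t)-\hat f(\mathbf w_0)\le C\,\frac{p\sigma^2}{L}\big(\alpha\Lambda+\alpha^6\Lambda^6\,t\big).
$$

For $t\ge C\alpha^{-5}$ this matches Theorem 1 up to the factor $\Lambda^6$. When $p=1$ it covers every smooth loss, including those whose second derivative oscillates on scales much shorter than a noise step.

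**Theorem 5** (General losses). *Let $\hat f$ be $L$-smooth and $0<\alpha\le1$. For every $t\ge1$, DP GD satisfies*
$$
\mathbb E\hat f(\mathbf w_t)-\hat f(\mathbf w_0)\le\frac{p\sigma^2}{L}\Big(\frac\alpha2\ln(6t)+\frac{\alpha^3}{4}\,t\Big).
$$

These bounds show how to trade computation for a smaller increase. Divide the step size of [2] by an integer $m$ and run $m$ times as long, so that $\alpha=1/(4m)$ and $T=mT_*$. By (2), $p\sigma^2/L=c_2m/T_*$. The privacy guarantee is unchanged, and so is the gradient bound that follows from (1). Substituting these values in Theorems 1, 4 and 5 gives the following.

**Corollary 1.** *Suppose $T_*\ge C\max(m^4,L/G^2)$. The worst-case expected increase of the empirical loss, at either $\mathbf w_T$ or $\mathbf w_R$, is*

1. *between $c\,m^{-4}$ and $C\,m^{-4}\ln^6(4m)$ over separable admissible losses;*
2. *between $c\,m^{-4}$ and $C\,m^{-1}$ over all admissible losses.*

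## 6 Conclusion

Private gradient methods can turn isotropic noise into a steady increase of the loss. With the tuning used for their stationarity guarantees, more data does not remove the effect. For DP GD, smaller steps do, and on separable losses the growth per iteration follows a sixth-power law.

These are worst-case results. The constants in our lower bounds are small, and the hard losses oscillate on a scale set by the noise. We have not determined the small-step exponent for non-separable losses. We conjecture that it is also six.

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] Y. Zhou, X. Chen, M. Hong, Z. S. Wu, A. Banerjee. Private stochastic non-convex optimization: Adaptive algorithms and tighter generalization bounds. arXiv:2006.13501, 2020.

[3] D. Wang, M. Ye, J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. NeurIPS, 2017.

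[4] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[5] A. Lowy, J. Ullman, S. J. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. ICML, 2024.

[6] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[7] L. Ziyin, B. Li, J. B. Simon, M. Ueda. SGD can converge to local maxima. ICLR, 2022.

[8] G. O. Roberts, R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. Bernoulli, 1996.

[9] M. Katsoulakis, Y. Pantazis, L. Rey-Bellet. Measuring the irreversibility of numerical schemes for reversible stochastic differential equations. ESAIM: M2AN, 2014.

[10] A. Debussche, E. Faou. Weak backward error analysis for SDEs. SIAM J. Numer. Anal., 2012.

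[11] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. NeurIPS, 2019.

[12] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

[13] P. Reimann. Brownian motors: Noisy transport far from equilibrium. Physics Reports, 2002.

[14] P. Reimann, R. Bartussek, R. Häußler, P. Hänggi. Brownian motors driven by temperature oscillations. Physics Letters A, 1996.

## Appendix A. Proofs for Section 4

For DP GD, rescale by $\mathbf w=\eta\sigma x$ and $\hat f(\mathbf w)=\eta\sigma^2U(x)$. The iteration becomes
$$
x_{t+1}=x_t-\nabla U(x_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\mathbf I). \tag{3}
$$
Here $\nabla\hat f=\sigma\nabla U$, and $\hat f$ is $L$-smooth exactly when $U$ is $\alpha$-smooth. For a separable loss the coordinates evolve independently, so we work in one dimension.

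### A.1 Proof of Theorem 1

We first choose a function $h$, and then choose the gradient so that $h(x_t)$ is a martingale. The resulting gradient has a positive mean.

**Lemma 1.** *Let $q(\theta)=\cos\theta+\cos2\theta$. For $0<\omega\le1$ there are a smooth $2\pi/\omega$-periodic function $u_0$ and a function $h$ with $e^{-3/2}\le h'\le e^{3/2}$ such that*
$$
\mathbb E\,h(x-u_0(x)+\xi)=h(x)\quad\text{for all }x.
$$
*Moreover, $u_0(x)=\frac\omega2q(\omega x)+O(\omega^3)$, $|u_0'|\le C\omega^2$, and the mean of $u_0$ over a period is $\omega^5/64+O(\omega^7)$.*

*Proof.* Let $H'(\theta)=\exp(\sin\theta+\frac12\sin2\theta)$, so that $H''/H'=q$. Put $H_s(\theta)=\mathbb EH(\theta+\sqrt{2s}\,\xi)$, which solves $\partial_sH_s=H_s''$. Define $Y_s$ by
$$
H_s(\theta+Y_s(\theta))=H(\theta). \tag{4}
$$
The function $Y$ is $2\pi$-periodic in $\theta$ and smooth in $(s,\theta)$ for $s\ge0$, with $Y_0=0$. Set
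$$
h(x)=\frac{H(\omega x)}\omega,\qquad u_0(x)=-\frac{Y_{\omega^2/2}(\omega x)}{\omega}.
$$
Then (4) is the required identity.

Let $q_s=H_s''/H_s'$, and write a dot for $\partial_s$. Differentiating (4) gives $\dot Y_s=-q_s(\theta+Y_s)$. The heat equation gives $\dot q_s=q_s''+2q_sq_s'$. Hence
$$
Y_s=-sq+\tfrac{s^2}2r+O(s^3),\qquad \dot Y_s=-q+sr+O(s^2),\qquad r=-q''-qq',
$$
and these expansions may be differentiated in $\theta$. This proves the pointwise claims about $u_0$.

Let $\langle\cdot\rangle$ denote the mean over a period. Since $q_s=(\ln H_s')'$ has mean zero, a change of variables gives $\langle\dot Y_s(1+Y_s')\rangle=0$. Therefore
$$
\langle\dot Y_s\rangle=-\langle\dot Y_sY_s'\rangle=s^2\big\langle rq'+\tfrac12qr'\big\rangle+O(s^3)=-\tfrac{s^2}2\langle q\,(q')^2\rangle+O(s^3).
$$
Now $(q')^2=\frac52+2\cos\theta-\frac12\cos2\theta-2\cos3\theta-2\cos4\theta$, so $\langle q(q')^2\rangle=\frac34$. Thus $\langle Y_s\rangle=-s^3/8+O(s^4)$. Take $s=\omega^2/2$. ∎

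*Proof of Theorem 1.* Take $\omega=c_0\sqrt\alpha$ for a small absolute constant $c_0$. Let $b$ be half the mean of $u_0$, and put $u=u_0-b$. Then:

- $u$ has mean $b$, and $c\alpha^{5/2}\le b\le C\alpha^{5/2}$;
- $|u|\le\sqrt\alpha$ and $|u'|\le\alpha$;
- $u$ is negative somewhere.

Let $W$ be a primitive of $u$. Minimize $W$ over the half-line to the right of a point where $u<0$. The minimizer is interior. Translate it to $0$, translating $u_0$ and $h$ as well, and normalize $W(0)=h(0)=0$. Since $|u|\le C\omega$ and the period is $2\pi/\omega$,
$$
u(0)=0,\qquad W(x)\ge\max(0,\ bx-C)\quad\text{for }x\ge0. \tag{5}
$$

Use $U(x)=W(|x|)$ in each coordinate. The resulting loss is $L$-smooth and minimized at $0$. Its gradient norm is at most $\sigma\sqrt{p\alpha}\le G$.

The distance $r_t=|x_t|$ obeys
$$
r_{t+1}=|r_t-u(r_t)+\xi_t'|, \tag{6}
$$
where the $\xi_t'=\operatorname{sgn}(x_t)\xi_t$, with $\operatorname{sgn}0=1$, are again i.i.d. standard Gaussians. Since $h'\ge e^{-3/2}$,
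$$
h(r_{t+1})\ge h(r_t)+D_t+e^{-3/2}b,\qquad D_t=h(r_t-u_0(r_t)+\xi_t')-h(r_t).
$$
By Lemma 1, $D_t$ is a martingale difference. It is an $e^{3/2}$-Lipschitz function of $\xi_t'$, so it is conditionally sub-Gaussian.

Sum over $t$ steps and $p$ coordinates. With probability at least $1-e^{-cb^2pt}$ we get $\sum_ih(r_t^i)\ge cbpt$, and hence $\sum_ir_t^i\ge cbpt$. By (5),
$$
f(\mathbf w_t)-f(\mathbf w_0)\ge\eta\sigma^2p\,(cb^2t-C).
$$
Since $b^2\ge c\alpha^5$ and $\eta=\alpha/L$, this is the stated bound. The Borel–Cantelli lemma gives almost sure divergence. ∎

### A.2 Proof of Theorem 2

Write $\beta=\beta_1$ and rescale as in (3), with $\eta/\nu$ in place of $\eta$. In one coordinate, let $u=U'$ and $d_t=-m_t/\sigma$. The algorithm becomes
$$
d_t=\beta d_{t-1}+(1-\beta)(\xi_t-u(x_t)),\qquad x_{t+1}=x_t+d_t-e_t, \tag{7}
$$
where $d_{-1}=0$ and $e_t=d_t\sqrt{v_t}/(\sqrt{v_t}+\nu)$. We first study (7) with $e_t=0$, as a Markov chain with state $(x_t,d_{t-1})$.

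**Lemma 2.** *For every $\beta\in[0,1)$ and $\alpha>0$ there are a number $V>0$, a Lipschitz function $h(x,d)$, and a nonzero periodic function $u_0$ of mean zero with $|u_0|\le\frac12$ and $|u_0'|\le\alpha$, such that*
$$
Kh=h+V,\qquad |h(x,d)-x|\le C(1+|d|).
$$
*Here $K$ is the transition operator for $u=u_0$, and $C$ depends on $\beta$ and $\alpha$.*

*Proof.* Let $g(x)=\cos\omega x+\cos2\omega x$, and let $K_a$ be the transition operator for $u=ag$. We will choose $\omega$ large and then $a$ small.

*Step 1: the long-run mean of $g$ is analytic in $a$.* Work in the Banach space of Lipschitz functions $\phi(x,d)$ that are $2\pi/\omega$-periodic in $x$. Let $\Psi_\xi(x,d)$ be the next state when $a=0$. A Gaussian shift gives
$$
K_a\phi=\phi\circ\Psi_0+\mathbb E\Big[(\phi\circ\Psi_\xi-\phi\circ\Psi_0)\,e^{-ag\xi-a^2g^2/2}\Big].
$$
The difference in parentheses is $C\operatorname{Lip}(\phi)$-Lipschitz and bounded by $C|\xi|\operatorname{Lip}(\phi)$. So $K_a$ is a bounded operator, analytic in $a\in\mathbb C$, and $K_a1=1$.

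When $a=0$, the state after $N$ steps is $(x+\theta_Nd+X,\ \beta^Nd+D)$. Here $0\le\theta_N\le\beta/(1-\beta)$, the pair $(X,D)$ is Gaussian, and $\operatorname{Var}(X\mid D)\to\infty$. The derivative $\partial_x\phi$ has mean zero over a period. It follows that $\operatorname{Lip}(K_0^N\phi)\le\frac14\operatorname{Lip}(\phi)$ for some $N$ and all $\phi$.

By continuity, $\operatorname{Lip}(K_a^N\phi)\le\frac12\operatorname{Lip}(\phi)$ for $a$ in a complex disc around $0$. Since $K_a-I$ annihilates constants, $K_a^tg$ converges geometrically to a constant $\bar g(a)$, uniformly on the disc. Hence $\bar g$ is analytic, and its Taylor coefficients are the limits of those of $\mathbb Eg(x_t)$.

*Step 2: $\bar g$ is not identically zero.* The limit does not depend on the initial state. Take $x_0$ uniform over a period and, independently, $d_{-1}\sim\mathcal N(0,s^2)$ with $s^2=\frac{1-\beta}{1+\beta}$.

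Let $X_t$ be the trajectory at $a=0$. Its increments are stationary Gaussians with covariance $s^2\beta^{|l-l'|}$. With $\rho_i=1-\beta^i$ we have $x_t=X_t-a\sum_{i=1}^t\rho_i\,g(x_{t-i})$. The coefficient of $a^2$ in $g(x_t)$ is therefore
$$
\tfrac12g''(X_t)\sum_{i,j}\rho_i\rho_j\,g(X_{t-i})g(X_{t-j})+g'(X_t)\sum_{i<j}\rho_i\rho_{j-i}\,g'(X_{t-i})g(X_{t-j}).
$$
Expand $g$ in exponentials, take expectations and let $t\to\infty$. The coefficient of $a^2$ in $\bar g$ is
$$
-\frac{\omega^2}8\sum_{1\le i\le j}\ \sum_{\substack{n_0+n_1+n_2=0\\ n_0,n_1,n_2\in\{\pm1,\pm2\}}}\frac{n_0\rho_i\,(n_0\rho_j+n_1\rho_{j-i})}{1+\mathbf 1_{i=j}}\ e^{-\omega^2s^2Q(y)/2}. \tag{8}
$$
Here $y\in\mathbb Z^j$ consists of $i$ copies of $n_0$ followed by $j-i$ copies of $-n_2$, and $Q(y)=\sum_{l,l'}y_ly_{l'}\beta^{|l-l'|}$.

To find the smallest values of $Q$, cut each gap between neighboring entries of $y$ independently with probability $1-\beta$. Then $Q(y)$ is the expected sum of the squared block sums. This has three consequences.

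- Each entry is isolated with probability at least $(1-\beta)^2$. So $Q\ge(1-\beta)^2j$, and (8) converges absolutely.
- If $\sum_l y_l\ne0$, some block sum is always nonzero, so $Q\ge1$. The event that all gaps are cut makes this strict unless $y=\pm(1)$.
- If $\sum_l y_l=0$, cutting the first gap leaves at least two nonzero block sums, so $Q\ge2(1-\beta)$. The event that all gaps are cut makes this strict unless $y=\pm(1,-1)$.

Inside the double sum in (8), the terms with $y=\pm(1)$ have total weight $2(1-\beta)^2$. Those with $y=\pm(1,-1)$ have total weight $-2(1-\beta)^3$. Their exponents agree only at $\beta=1/2$, where the weights do not cancel. The dominant exponential thus has a nonzero coefficient, and (8) is nonzero for large $\omega$.

*Step 3: construction of $h$.* Fix such an $\omega$. Choose a real $a\ne0$ with $\bar g(a)\ne0$, small enough that $u_0=ag$ meets the stated bounds. Put $V=-a\bar g(a)$ and
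$$
h(x,d)=x+\frac{\beta}{1-\beta}d-a\sum_{t\ge0}\big(K_a^tg-\bar g(a)\big)(x,d).
$$
The series is Lipschitz and periodic in $x$ by Step 1. In one step, $x+\frac\beta{1-\beta}d$ changes by $\xi-u_0(x)$. Hence $Kh=h+V$. If $V<0$, replace $u_0(x)$ by $-u_0(-x)$ and $h(x,d)$ by $-h(-x,-d)$. ∎

*Proof of Theorem 2.* Constants now depend on $\beta$ and $\alpha$. Run (7) with $u=u_0+b$, where $b\in(0,\frac12)$ is small enough that $u$ has zeros.

Let $S_t=\sum_{j<t}(|\xi_j|+1)^2$. Exponential averaging gives $\sum_{j<t}d_j^2\le S_t$ and $\sum_{j<t}v_j\le\sigma^2S_t$. By the Cauchy–Schwarz inequality, $\sum_{j<t}|e_j|\le(\sigma/\nu)S_t$. Since $h$ is Lipschitz, Lemma 2 yields
$$
x_t\ge(V-Cb)\,t+M_t-C\frac\sigma\nu S_t-C\big(1+\sqrt{S_t}\big),
$$
where $M_t$ is a martingale with uniformly sub-Gaussian increments.

For a large constant $A$, with probability at least $1/2$ we have $M_t\ge-Vt/8-A$ and $S_t\le5t+A$ for all $t$. The first bound is the exponential maximal inequality, and the second follows from the strong law of large numbers. If $b$ and $\sigma/\nu$ are small enough, then on this event
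$$
x_t\ge Vt/4-A'\qquad\text{for all }t,
$$
for a constant $A'$.

Choose a zero $x_*<-A'$ of $u$. Let $U'=u$ on $[x_*,\infty)$ and $U'=0$ to the left of $x_*$. On the event above, this change does not affect the trajectory. Moreover, $U(x)-U(0)\ge b\max(x,0)-C$ everywhere. Hence $\mathbb EU(x_t)-U(0)\ge ct-C$ and $U(0)-\inf U\le C$.

Use $U$ in every coordinate and undo the scaling. The loss is $L$-smooth, and its gradient norm is at most $\sigma\sqrt p\le G$. ∎

### A.3 Proof of Theorem 3

Use the construction of A.1 in the first coordinate only. We showed that $r_t$ grows at least linearly, almost surely. So the expression inside the absolute value in (6) is eventually positive.

Without the absolute value, the chain taken modulo the period has a transition density bounded below. By the ergodic theorem, it has a deterministic asymptotic speed from every starting point. Thus $r_t/t\to V$ almost surely, for a constant $V>0$.

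Put $B=G/\sigma\ge\sup|u|$, and let
$$
\theta=\frac{bV}{2B},\qquad \zeta=\min\Big(\frac14,\frac\theta{4B}\Big),\qquad y=(1-\zeta)VT.
$$
Let $\tilde u=u$ on $[0,y]$. After $y$, let $\tilde u$ decrease with slope $-\alpha$ to $-B$ and stay there until $y+\theta T$. It then returns to zero with slope $\alpha$ and stays at zero. Let $\tilde W$ be its primitive with $\tilde W(0)=0$.

By (5), $\tilde W(y)\ge\frac34bVT-C$, while the drop after $y$ is at most $\frac12bVT+B^2/(2\alpha)$. So for large $T$, the potential $\tilde W(|x|)$ defines an admissible loss minimized at $0$.

Let $\tilde r_t$ solve (6) with $\tilde u$ and the same noise. With probability tending to one, all of the following hold:

- $r_t<y$ up to time $(1-2\zeta)T$, so the two chains agree until then;
- the absolute value in (6) has no effect on $r_t$ after that time;
- all partial sums of the noise up to time $T$ are at most $T^{2/3}$ in magnitude;
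- $r_T\ge y+2B/\alpha$.

The map $x\mapsto x-u(x)$ is nondecreasing, and $-B\le\tilde u\le u$ on $[0,y+\theta T]$. Induction over the remaining steps gives
$$
r_t\le\tilde r_t\le y+2\zeta BT+o(T)<y+\theta T.
$$
Hence $\tilde u(\tilde r_T)=-B$, and the gradient norm at time $T$ is $\sigma B=G$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 4

It suffices to treat (3) in one dimension. Let $u=U'$ and $K\phi(x)=\mathbb E\phi(x-u(x)+\xi)$. Let $\gamma$ and $\Gamma$ be the standard Gaussian density and distribution function.

For a positive density $\pi$ of at most exponential growth, the net mass that crosses $x$ to the right in one step is
$$
j(x)=\int\pi(x+z)\big[\Gamma(z-u(x+z))-\mathbf 1_{z>0}\big]\,dz.
$$
It satisfies $j'=\pi-\pi K$, where $\pi K$ is the density after one step.

We first find a density close to $e^{-2U}$ with a very small flux. We then use it to bound transition probabilities. Both steps assume a small gradient, and the last step removes that assumption.

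**Lemma 3.** *Suppose $|u|\le\kappa\le1$ and $u$ is $\kappa^2$-Lipschitz. There is a density $\pi$, not necessarily integrable, with $|\ln\pi+2U|\le C$ and $|j|\le C\kappa^5\pi$.*

*Proof.* A *form of degree $k$* is an expression
$$
R[u](x)=\int u(x+z_1)\cdots u(x+z_k)\,\mu(dz),
$$
where $\mu$ is a finite signed measure that does not depend on $u$ and has all absolute moments finite. A form of degree $k$ is $O(\kappa^k)$. Call it *smooth* if all its $x$-derivatives are also forms of degree $k$. The convolution of a form with a Schwartz function is smooth.

*The linear operator.* Define
$$
\mathcal L\phi(x)=\int\phi(x+z)\,[\Gamma(z)-\mathbf 1_{z>0}]\,dz.
$$
This convolution operator annihilates constants, and integration by parts gives $\mathcal L\phi'=\phi-\gamma*\phi$.

Let $\chi$ be the even Schwartz function with Fourier transform $\omega^2/(e^{\omega^2/2}-1)$. Then $\int\chi=2$ and $\chi-\gamma*\chi=-\gamma''$, so $\mathcal L\chi=-\gamma'$. For a smooth form $R$ and any form $Q$ of the same degree, $\chi*Q-R'$ is a smooth form and
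$$
\mathcal L(\chi*Q-R')+R=\gamma*(R-Q'). \tag{9}
$$

*The expansion.* We take $\ln\pi=\varphi_1+\varphi_2+\varphi_3$, where $\varphi_1=-\chi*U$ and $\varphi_2,\varphi_3$ are smooth forms of degrees $2$ and $3$, chosen below. This gives $|\ln\pi+2U|\le C$, and each $\varphi_k'$ is a smooth form of degree $k$. For $\tau\in[0,1]$ put
$$
J^\tau(x)=\int\exp\Big(\sum_{k=1}^3\tau^k\big(\varphi_k(x+z)-\varphi_k(x)\big)\Big)\big[\Gamma(z-\tau u(x+z))-\mathbf 1_{z>0}\big]dz,
$$
so that $J^1=j/\pi$.

For $0\le i\le5$, the $i$-th $\tau$-derivative of the exponent is $O(\kappa^i|z|)$, and that of the bracket is $O(\kappa^ie^{-z^2/4})$. Also $J^0=0$. Taylor's theorem gives
$$
j/\pi=J_1+J_2+J_3+J_4+O(\kappa^5),
$$
where $J_k$ is the coefficient of $\tau^k$.

Each $J_k$ is a smooth form of degree $k$. Indeed, its terms integrate a product of increments $\int_0^z\varphi_i'(x+y)\,dy$ against either $\Gamma(z)-\mathbf 1_{z>0}$ or $u(x+z)^l\gamma^{(l-1)}(z)$ with $l\ge1$. Terms of the first kind are smooth because the $\varphi_i'$ are. In terms of the second kind, use $x+z$ as the integration variable; the $x$-derivatives then fall only on $\gamma^{(l-1)}$ and on the $\varphi_i(x)$.

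For $k=2,3$ we can write $J_k=\mathcal L\varphi_k+R_k$, where the smooth form $R_k$ involves only the $\varphi_i$ with $i<k$.

*Degree one.* We have $J_1=\mathcal L\varphi_1-\gamma*u=0$.

*Degree two.* Let $\check u(x)=-u(-x)$. Reflecting the potential reflects $\varphi_1$ and reverses the flux, so $R_2[\check u](-x)=-R_2[u](x)$. If $\mu$ represents $R_2$, it follows that
$$
R_2(x)=\frac12\int\big[u(x+z_1)u(x+z_2)-u(x-z_2)u(x-z_1)\big]\mu(dz).
$$
The first product is the second translated by $z_1+z_2$. Hence $R_2=Q_2'$ for the form
$$
Q_2(x)=\frac12\int\!\!\int_0^{z_1+z_2}u(x+y-z_2)\,u(x+y-z_1)\,dy\,\mu(dz).
$$
Set $\varphi_2=\chi*Q_2-R_2'$. By (9), $J_2=0$.

*Constant gradients.* If $u\equiv b$, then $\varphi_2$ and $\varphi_3$ are constant, and the exponent in $J^\tau$ is $-2\tau bz$. For $a=\tau b\ne0$, integration by parts gives
$$
\int e^{-2az}\big[\Gamma(z-a)-\mathbf 1_{z>0}\big]dz=\frac{\mathbb Ee^{-2a(a+\xi)}-1}{2a}=0.
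$$
So $R_3$ and $J_4$ vanish on constant $u$, whichever form $\varphi_3$ we choose. Their representing measures therefore have total mass zero.

*Degree three.* Let $\mu$ now represent $R_3$. Write each $u(x+z_i)$ as $u(x)$ plus an increment of size at most $\kappa^2|z_i|$. The term without increments vanishes, and terms with two or more increments are $O(\kappa^5)$. Thus
$$
R_3=u^2P'+O(\kappa^5),\qquad P(x)=\sum_{i=1}^3\int\!\!\int_0^{z_i}u(x+y)\,dy\,\mu(dz).
$$
Moreover $P=a_0u+O(\kappa^2)$, where $a_0=\int(z_1+z_2+z_3)\,\mu(dz)$. The form $Q_3=u^2P-\frac23a_0u^3$ satisfies, almost everywhere,
$$
Q_3'=u^2P'+2uu'(P-a_0u)=R_3+O(\kappa^5).
$$
Set $\varphi_3=\chi*Q_3-R_3'$. By (9), $J_3=O(\kappa^5)$.

*Degree four.* The measure of $J_4$ has mass zero, so the same expansion in increments gives $J_4=O(\kappa^3\cdot\kappa^2)$.

All four coefficients are $O(\kappa^5)$, which proves the lemma. ∎

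The next lemma shows that the flux enters only through its square.

**Lemma 4.** *In the setting of Lemma 3, let $\mathcal E(\phi)=\int(\phi^2+\frac14\phi'^2)\,\pi$. For every compactly supported Lipschitz function $\phi$,*
$$
\mathcal E(K^t\phi)\le(1+C\kappa^{10})^t\,\mathcal E(\phi).
$$

*Proof.* We have $(K\phi)'(x)=(1-u'(x))\,\mathbb E[\xi\,\phi(x-u(x)+\xi)]$ and $|1-u'|\le2$. Bessel's inequality for the orthonormal pair $1,\xi$ gives
$$
(K\phi)^2+\tfrac14\big((K\phi)'\big)^2\le K(\phi^2).
$$
Integrate against $\pi$ and use $\pi K=\pi-j'$:
$$
\mathcal E(K\phi)\le\int\phi^2\pi+2\int\phi\phi'j\le\int\Big[\big(1+4(j/\pi)^2\big)\phi^2+\tfrac14\phi'^2\Big]\pi.
$$
Since $u$ is bounded, each $K^t\phi$ and its derivative have Gaussian tails, while $\pi$ grows at most exponentially. So the integration by parts remains valid when we iterate. ∎

*Proof of Theorem 4.* If $\alpha$ exceeds a fixed small constant, the claim follows from (1). Otherwise set
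$$
H=30\ln(1/\alpha),\qquad\kappa=\sqrt{4\alpha H}\le1,\qquad N=\lfloor\kappa^{-10}\rfloor\le\alpha^{-5}.
$$
Take any starting point $x_0$ and normalize $U(x_0)=0$. We claim that
$$
\mathbb P\Big\{\max_{t\le N}U(x_t)>H\Big\}\le C\alpha^{10}. \tag{10}
$$

By symmetry, it is enough to bound the probability of passing $y_1$, the first point to the right of $x_0$ at which $U=H$, if there is one. Let $y_0\in[x_0,y_1)$ be the last point before $y_1$ at which $U=0$. Then $0\le U\le H$ on $[y_0,y_1]$.

*A comparison chain.* Let $\tilde u$ be $\alpha$-Lipschitz with $\tilde u\le u$ on $[y_0,y_1]$. Suppose the chain first reaches $[y_1,\infty)$ at time $t$, and let $s<t$ be the last earlier time with $x_s\le y_0$. Start a chain with gradient $\tilde u$ from $y_0$ at time $s$, using the same noise. The maps $x-u(x)$ and $x-\tilde u(x)$ are nondecreasing, so by induction the new chain stays at or above the original through time $t$.

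A union bound over $(s,t)$ costs a factor $N^2\le\alpha^{-10}$. So it suffices to find $\tilde u$ whose chain, started at $y_0$, satisfies
$$
\mathbb P\{\tilde x_t\ge y_1\}\le C\alpha^{20}\qquad\text{for }1\le t\le N. \tag{11}
$$

*Case 1: $|u(z)|=B>\kappa$ for some $z\in[y_0,y_1]$.* Within distance $B/(2\alpha)$ of $z$, the sign of $u$ is constant and $B/2\le|u|\le3B/2$. Across either half of this neighborhood, $U$ changes by at least $B^2/(4\alpha)>H$. So the neighborhood contains $[y_0,y_1]$.

It follows that $u\ge B/2$ on $[y_0,y_1]$ and that $D=y_1-y_0\ge2H/(3B)$. Take $\tilde u\equiv B/2$. Then
$$
\mathbb P\{\tilde x_t\ge y_1\}\le e^{-(D+tB/2)^2/(2t)}\le e^{-BD}\le\alpha^{20}.
$$

*Case 2: $|u|\le\kappa$ on $[y_0,y_1]$.* Let $\tilde u=u$ on this interval, extended continuously by constants. Let $\tilde U$ be its primitive with $\tilde U(y_0)=0$. Lemmas 3 and 4 apply to $\tilde u$, since $\alpha\le\kappa^2$. Because $u(y_1)\ge0$, we have $\tilde U\ge H$ on $[y_1,\infty)$.

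Let $\phi(x)=\max(0,\,1-\operatorname{dist}(x,[y_1,y_1+2N]))$. Then $\mathcal E(\phi)\le CNe^{-2H}$. By Lemma 4, $\mathcal E(K^t\phi)\le CNe^{-2H}$ for $t\le N$.

Since $\pi\ge c$ on $[y_0-1,y_0]$, the Sobolev inequality on that interval gives $K^t\phi(y_0)\le C\sqrt N e^{-H}$. Also $\mathbb P\{\tilde x_t>y_0+2N\}\le e^{-N/2}$, because $|\tilde u|\le1$. These two bounds give (11), and (10) follows.

*From probability to expectation.* Put $d=x_{t+1}-x_t$, so that $u(x_t)=\xi_t-d$. Smoothness and $\alpha\le1$ give
$$
U(x_{t+1})-U(x_t)\le(\xi_t-d)\,d+\tfrac12d^2\le\tfrac12\xi_t^2.
$$
So for $t\le N$, the positive part of $U(x_t)$ has $L^2$ norm at most $N$. By (10) and the Cauchy–Schwarz inequality,
$$
\mathbb EU(x_t)-U(x_0)\le H+CN\alpha^5\le CH\qquad(t\le N).
$$
This holds from every starting point. Applying the Markov property to blocks of length $N$ gives, for all $t$,
$$
\mathbb EU(x_t)-U(x_0)\le CH(1+t/N)\le C(\Lambda+\alpha^5\Lambda^6t).
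$$
Sum over the coordinates and multiply by $\eta\sigma^2=\alpha\sigma^2/L$. ∎

### B.2 Proof of Theorem 5

Consider (3) in $\mathbb R^p$, with $u=\nabla U$. We may assume $\mathbb EU(x_t)\ge U(x_0)$. Then (1) gives $\sum_{k<t}\mathbb E\|u(x_k)\|^2\le\alpha pt$, and hence
$$
\mathbb E\|x_t-x_0\|^2\le2\alpha pt^2+2pt\le4pt^2.
$$
Let $\mathsf h$ denote differential entropy. Gaussians maximize entropy for a given second moment, and $x_1$ is Gaussian with identity covariance. So $\mathsf h(x_t)-\mathsf h(x_1)\le p\ln(2t)$.

Following [11], interpolate step $k\ge1$ by $X_s=x_k-su(x_k)+B_s$ for $s\in[0,1]$, where $B$ is a Brownian motion. Let $\rho_s$ be the density of $X_s$, and put
$$
g_s=\nabla\ln\rho_s+2u,\qquad e_s(x)=\mathbb E[u(x_k)\mid X_s=x]-u(x).
$$
The Fokker–Planck equation is $\partial_s\rho_s=\operatorname{div}\big(\rho_s(\frac12g_s+e_s)\big)$. Therefore
$$
\frac d{ds}\big(2\mathbb EU(X_s)-\mathsf h(X_s)\big)=-\mathbb E\big\langle g_s,\tfrac12g_s+e_s\big\rangle\le\tfrac12\mathbb E\|e_s\|^2\le\tfrac{\alpha^2}2\big(s^2\,\mathbb E\|u(x_k)\|^2+sp\big).
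$$
Integrating over $s$ and summing over $1\le k<t$ gives
$$
\mathbb EU(x_t)-\mathbb EU(x_1)\le\frac p2\ln(2t)+\frac{\alpha^2pt}4.
$$
Finally, (1) gives $\mathbb EU(x_1)-U(x_0)\le p/2$. Add the two bounds, use $2e\le 6$, and multiply by $\alpha\sigma^2/L$. ∎
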